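# Complexity Separation in Min-Min Optimization Requires Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth, jointly strongly convex function $f(x,y)$ through two partial-gradient oracles. The block $x\in\mathbb R^d$ is ill-conditioned and calls for cutting planes. The block $y$ has large dimension and condition number $\kappa$. Taken alone, the blocks cost $\tilde{\mathcal O}(d)$ and $\tilde{\mathcal O}(\sqrt\kappa)$ oracle calls. Kovalev, Gasnikov and Malinovsky left open whether both costs can be attained together. We show that the answer depends on randomization. For $d\ge\sqrt\kappa$, every deterministic algorithm that makes $\tilde{\mathcal O}(d)$ calls for $x$ needs $\tilde\Omega(\min\{d,\kappa\})$ evaluations of $\nabla_yf$, and this bound is tight. For $d\ge\kappa$, such an algorithm therefore cannot accelerate. In contrast, we give a randomized algorithm with $\tilde{\mathcal O}(d+\sqrt{d\kappa})$ calls for $x$ and $\tilde{\mathcal O}(\sqrt\kappa)$ evaluations of $\nabla_yf$. It attains both single-block costs whenever $d\ge\kappa$.

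## 1 INTRODUCTION

When a convex problem is accessed through several oracles, one would like to call each of them only as often as its own part of the problem requires. Such *complexity separation* is known for composite objectives [Lan, 2016, Ivanova et al., 2022]. Kovalev et al. [2025] established it for the min-min problem

$$\min_{x\in\mathbb R^{d},\,y\in\mathbb R^{d_y}}f(x,y)\tag{1}$$

when both blocks are charged their accelerated rates. Their Block Accelerated Method (BAM) is deterministic, so the random sampling of coordinate methods is unnecessary in that setting.

The accelerated rate is only one of two classical rates. An ill-conditioned block of moderate dimension is better served by cutting planes. Kovalev et al. [2025, Section 1.2] record the single-block lower bounds for this case and leave their tightness open. We prove that deterministic algorithms cannot attain them in general, and that randomized algorithms do attain them in a regime where deterministic ones fail.

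### 1.1 PROBLEM SETUP AND OVERVIEW OF MAIN RESULT

Write $z=(x,y)$ and $D_f(z',z)=f(z')-f(z)-\langle\nabla f(z),z'-z\rangle$. We keep the assumptions of Kovalev et al. [2025], with known positive constants.

**Assumption 1.1.** For all $z,z'$, we have $D_f(z',z)\le\frac{L_x}2\|x'-x\|^2+\frac{L_y}2\|y'-y\|^2$.

**Assumption 1.2.** For all $z,z'$, we have $D_f(z',z)\ge\frac{\mu_x}2\|x'-x\|^2+\frac{\mu_y}2\|y'-y\|^2$.

Let $\kappa_x=L_x/\mu_x$ and $\kappa=L_y/\mu_y$. An **$x$-call** returns $f(z)$ and $\nabla_xf(z)$, the usual first-order information about $f(\cdot,y)$. A **$y$-call** returns $\nabla_yf(z)$. Arithmetic is exact, and only oracle calls are counted.

An algorithm starts at the origin. Its output $\hat z$ has relative precision $\epsilon$ if $f(\hat z)-f^*\le\epsilon(f(0)-f^*)$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of the logarithms of $d,\kappa_x,\kappa,1/\epsilon$ and $1/\delta$, where $\delta$ is a failure probability. They hide no dependence on $d_y$.

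The question is whether one algorithm can solve (1) with

$$\tilde{\mathcal O}(d)\ \ x\text{-calls}\qquad\text{and}\qquad\tilde{\mathcal O}(\sqrt\kappa)\ \ y\text{-calls}.\tag{2}$$

Our first result determines the deterministic cost of $y$ when $x$ is held to its cutting-plane budget. It applies when $d\ge\sqrt\kappa$, $\kappa_x\ge d^4$ and $d_y\ge d^2$ (Theorem 4.1 and Corollary 5.2):

$$\boxed{\begin{array}{c}\text{For deterministic algorithms with }\tilde{\mathcal O}(d)\ x\text{-calls,}\\ \tilde\Theta(\min\{d,\kappa\})\ y\text{-calls are necessary and sufficient.}\end{array}}$$

Our second result holds for all parameter values (Theorem 4.2):

$$\boxed{\begin{array}{c}\text{A randomized algorithm solves (1) with}\\ \tilde{\mathcal O}(d+\sqrt{d\kappa})\ x\text{-calls and }\tilde{\mathcal O}(\sqrt\kappa)\ y\text{-calls.}\end{array}}$$

For $d\ge\kappa$, the randomized algorithm attains (2). A deterministic algorithm with the same budget for $x$ needs, up to logarithms, as many $y$-calls as plain gradient descent would need for $y$ alone.

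### 1.2 RELATED WORKS

BAM uses $\mathcal O(\sqrt{\kappa_x}\log\frac1\epsilon)$ and $\mathcal O(\sqrt\kappa\log\frac1\epsilon)$ partial gradients. The first count exceeds the cutting-plane budget when $\kappa_x\gg d^2$.

Gladin et al. [2021] avoid polynomial dependence on $\kappa_x$ by nesting an accelerated method inside Vaidya's method. This costs

$$\tilde{\mathcal O}(d)\ \ x\text{-calls}\qquad\text{and}\qquad\tilde{\mathcal O}(d\sqrt\kappa)\ \ y\text{-calls}.$$

They also observe that the loops can be exchanged under joint strong convexity, which gives

$$\tilde{\mathcal O}(d\sqrt\kappa)\ \ x\text{-calls}\qquad\text{and}\qquad\tilde{\mathcal O}(\sqrt\kappa)\ \ y\text{-calls}.$$

Theorem 4.2 improves the first count of the latter pair by a factor $\min\{\sqrt d,\sqrt\kappa\}$. For saddle-point problems, Fomin and Gasnikov [2026] study a low-dimensional concave block, and Nguyen et al. [2026] give separate budgets for many partial-gradient oracles.

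Woodworth and Srebro [2016] separate deterministic from randomized algorithms for finite sums. Their gap grows with the number of summands, whereas ours appears with two oracles.

We use several earlier ideas. Plane searches go back to Nemirovski [1982], and Bubeck and Lee [2016] combine line searches with cutting-plane centers. Paes Leme et al. [2022] use log-concave density updates to tolerate corrupted cuts. Our lower bound uses the resisting oracle of Nemirovski and Yudin [1983], local smoothing [Guzmán and Nemirovski, 2015], the interpolation inequalities of Taylor et al. [2017], and a variant of the wall function of Bubeck et al. [2019]. The new ingredients are the gradient estimator of Section 3 and an adversary that repeatedly rewrites the partial gradients the algorithm has not seen.

## 2 MAIN ALGORITHM

We first describe a procedure that halves a bound on the objective gap. After translation and rescaling, we may assume in Sections 2 and 3 that

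$$\mu_x=\mu_y=1,\qquad L_x=\kappa_x,\qquad L_y=\kappa,\qquad f(0)-f^*\le1.$$

The minimizer $z^*=(x^*,y^*)$ then satisfies $\|z^*\|^2\le2$.

The procedure maintains a log-concave probability measure and cuts it near its mean. The $y$-component of each cut is an estimate supplied by an *inner rule*. Since the estimate can be wrong, a cut only reduces the weight of the points that violate it.

---

**Algorithm 1** Soft Cutting Method

**Parameters:** $N$, an inner rule

**Input:** $z^0=\tilde z^0=0$, $\ \pi_0=\mathcal N(0,I_d)\otimes\mathcal N(0,\frac{48}NI_{d_y})$

**for** $k=1,\dots,N$ **do**

1. Let $c^k=(c_x^k,c_y^k)$ be the mean of $\pi_{k-1}$. The inner rule names an index $a(k)<k$.
2. Find $z^k$ such that
$$f(z^k)\le f(\tilde z^{k-1}),\qquad|\langle\nabla f(z^k),w-z^k\rangle|\le\tfrac1N\quad\text{for }w\in\{c^k,z^{a(k)}\}.\tag{3}$$
3. The inner rule returns an estimate $q^k$ of $p^k:=\nabla_yf(z^k)$ and a point $\tilde z^k$ with $f(\tilde z^k)\le f(z^k)$.
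4. Set $g^k=(\nabla_xf(z^k),q^k)$ and $h_k(z)=\max\{0,\frac14+\langle g^k,z-c^k\rangle\}$.
5. Set $\pi_k\propto e^{-h_k}\pi_{k-1}$.

**end for**

---

Condition (3) is met by minimizing $f$ approximately over the affine hull of $\tilde z^{k-1}$, $z^{a(k)}$ and $c^k$. This needs function values only. The condition also limits how fast the unobserved gradients $p^k$ can change.

**Lemma 2.1.** *For every $k\ge1$,*
$$\|p^k-p^{a(k)}\|^2\le2\kappa\left(f(z^{a(k)})-f(z^k)+\tfrac1N\right).$$
*Moreover, $\|p^k\|^2\le2\kappa$ and $\|\nabla_xf(z^k)\|^2\le2\kappa_x$ for every $k\ge0$.*

The estimates need to be accurate only on average, and only along one unknown direction per step.

**Theorem 2.2.** *Let $N\ge48\left(d\ln(N\sqrt{2\kappa_x})+2\right)$, and define*
$$\mathcal E=\sum_{k=1}^N|\langle q^k-p^k,y^*-c_y^k\rangle|+7\Big(\sum_{k=1}^N\|q^k\|^2\Big)^{1/2}.$$
*If $\mathcal E<N/24$, then $f(z^N)-f^*\le1/2$.*

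## 3 INNER ALGORITHM

Let $P_V$ denote the orthogonal projection onto a subspace $V$. For a known $V$, finite differences give $P_Vp^k$ to any accuracy with $\mathcal O(\dim V)$ $x$-calls. We state the rules with exact projections and account for the error in the proof. Unless stated otherwise, $\tilde z^k=z^k$. Put $C=4000$ and $B=C\log_2(2N)$.

**Exact rule.** Take $a(k)=k-1$, evaluate $q^k=p^k$, and set $\tilde z^k=z^k-(0,p^k/\kappa)$.

**Lazy rule.** Evaluate $p^0$. Let $a=a(k)$ be the last index at which $\nabla_yf$ was evaluated. If $f(z^a)-f(z^k)>1/(C^2\kappa)$, evaluate $q^k=p^k$. Otherwise set
$$q^k=p^a+P_{\mathbb Rc_y^k}(p^k-p^a).$$

The third rule writes $p^k$ as a sum of increments over dyadic time intervals. For each interval length, it learns a subspace from randomly chosen increments and measures the others only within that subspace. Short increments are numerous but small, so a small subspace suffices for them.

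---

**Algorithm 2** Randomized rule

**Parameters:** $I=\lceil\log_2(N/\sqrt\kappa)\rceil$ and $\theta_i=2^i\kappa B^2/N^2$ for $0\le i<I$

**Notation:** $k_i=2^i\lfloor k/2^i\rfloor$ and $\Delta_i^k=p^{k_i}-p^{k_{i+1}}$. The index $a(k)$ is $k$ with its lowest nonzero binary digit set to zero.

**Initialization:** evaluate $p^0$, and set $V_i=\{0\}$ for all $i<I$.

**At step $k$:**

1. If $2^I$ divides $k$, evaluate $p^k$.
2. Set $q^k=p^{k_I}+\sum_{i<I}P_{V_i+\mathbb Rc_y^k}\,\Delta_i^k$.
3. Independently for each $i<I$, with probability $\theta_i$, evaluate $\Delta_i^k$ by two $y$-calls and replace $V_i$ by $V_i+\operatorname{span}\{\Delta_i^k,c_y^k\}$.

---

**Theorem 3.1.** *The inner rules have the following guarantees.*

*(a) If $N\ge C\sqrt\kappa$, the exact rule gives $\mathcal E\le N/50$ with $N$ $y$-calls.*

*(b) If $N\ge C^2\kappa$, the lazy rule gives $\mathcal E\le N/50$ with at most $1+C^2\kappa$ $y$-calls.*

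*(c) If $N\ge B^2\kappa$, the randomized rule gives $\mathbb E\,\mathcal E\le N/50$ with $\mathcal O(B^2\sqrt\kappa)$ $y$-calls in expectation.*

*In each case Algorithm 1 makes $N\operatorname{polylog}(N\kappa_x\kappa)$ $x$-calls, in expectation for (c).*

## 4 TOTAL COMPLEXITY

Restarting Algorithm 1 gives linear convergence. By Theorems 2.2 and 3.1, the resulting costs are as follows.

| Inner rule | $x$-calls | $y$-calls |
|---|---|---|
| Exact | $\tilde{\mathcal O}(d+\sqrt\kappa)$ | $\tilde{\mathcal O}(d+\sqrt\kappa)$ |
| Lazy | $\tilde{\mathcal O}(d+\kappa)$ | $\tilde{\mathcal O}(\kappa)$ |
| Randomized | $\tilde{\mathcal O}(d+\kappa)$ | $\tilde{\mathcal O}(\sqrt\kappa)$ |

An accelerated proximal outer loop, in the manner of Lin et al. [2015], gives the final bounds.

**Theorem 4.1.** *Let $d\ge\sqrt\kappa$ and $1\le R\le\sqrt\kappa$. A deterministic algorithm reaches relative precision $\epsilon$ with $\tilde{\mathcal O}(Rd)$ $x$-calls and $\tilde{\mathcal O}(\min\{d,\kappa/R\})$ $y$-calls.*

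**Theorem 4.2.** *For all $d$ and $\kappa$, a randomized algorithm reaches relative precision $\epsilon$ with probability at least $1-\delta$, using $\tilde{\mathcal O}(d+\sqrt{d\kappa})$ $x$-calls and $\tilde{\mathcal O}(\sqrt\kappa)$ $y$-calls.*

## 5 LOWER BOUND FOR DETERMINISTIC ALGORITHMS

The next theorem makes no linear-span assumption. It remains true if each $y$-call also returns $f$ and $\nabla_xf$.

**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Let $d\ge3$, $d_y\ge d^2$ and $\kappa_x\ge d^4$. Let $r,Q$ be positive integers with*
$$r^6Q\le c\min\{\kappa,\ d/\ln d\}.$$
*Suppose a deterministic algorithm makes at most $Q$ $y$-calls and fewer than $rd/(32\ln d)$ calls in total. Then it fails to reach relative precision $1/5$ on some function satisfying Assumptions 1.1 and 1.2.*

**Corollary 5.2.** *Let $d,d_y,\kappa_x$ be as above, and let $R,Q\ge1$. If a deterministic algorithm always reaches relative precision $1/5$ with at most $Rd$ $x$-calls and $Q$ $y$-calls, then*
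$$Q=\Omega\left(\frac{\min\{d,\kappa\}}{R^6\ln^7d}\right).$$

For polylogarithmic $R$, this matches Theorem 4.1. For $d\ge\kappa$, it also shows that a deterministic algorithm with $\tilde{\mathcal O}(\sqrt\kappa)$ $y$-calls needs $\tilde\Omega(d\kappa^{1/12})$ $x$-calls.

The adversary releases $r$ directions in $y$, one per phase. When the algorithm moves along a released direction, it meets about $d/\ln d$ new cuts in $x$, which hide the next direction. The difficulty is to reuse the same space $\mathbb R^d$ in every phase.

To do so, the adversary gives the old cuts a negative slope along the next direction, which moves them out of the way. This is invisible wherever the algorithm did not evaluate $\nabla_yf$. Smoothness forbids the change near the points where it did, but the cuts that matter there span few dimensions. Randomly placed $y$-calls would detect such slopes.

## 6 DISCUSSION

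Complexity separation for (1) is deterministic when both blocks are charged accelerated rates. When one block is charged its cutting-plane rate, separation can require randomization. For $d\ge\kappa$, the gap in $y$-calls is $\kappa$ against $\sqrt\kappa$.

Two quantitative questions remain open. With $Rd$ $x$-calls, our deterministic algorithm reduces the count $\kappa$ by a factor $R$, while the lower bound allows $R^6$. We also do not know whether randomized algorithms attain (2) for $\sqrt\kappa\ll d\ll\kappa$.

Our algorithms use function values and exact means of log-concave measures. We make no claim about their arithmetic cost.

## A PROOFS

### Proof of Lemma 2.1

Let $\psi\ge0$ satisfy Assumption 1.1. A gradient step in one block shows that $\|\nabla_y\psi\|^2\le2\kappa\psi$ and $\|\nabla_x\psi\|^2\le2\kappa_x\psi$.

For the first claim, take $\psi=D_f(\cdot,z^k)$ at the point $z^{a(k)}$ and use (3). For the others, take $\psi=f-f^*$ and note that $f(z^k)$ is nonincreasing. ∎

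### Proof of Theorem 2.2

Suppose $f(z^N)-f^*>1/2$. The same then holds for every $z^k$. Put $Z=\mathbb E_{\pi_0}\exp(-\sum_kh_k)$.

A halfspace containing the mean of a log-concave probability measure has mass at least $1/e$ [Lovász and Vempala, 2007, Lemma 5.12]. Hence $h_k\ge1/4$ on a set of $\pi_{k-1}$-mass at least $1/e$, and
$$\mathbb E_{\pi_{k-1}}e^{-h_k}\le1-e^{-1}(1-e^{-1/4})\le e^{-1/12}.$$
The product of these expectations is $Z$, so $-\ln Z\ge N/12$.

Let $s=1/(N\sqrt{2\kappa_x})$ and $\nu=\mathcal N(x^*,s^2I_d)\otimes\mathcal N(y^*,\frac{48}NI_{d_y})$. Jensen's inequality and the formula for Gaussian relative entropy give
$$-\ln Z\le\sum_k\mathbb E_\nu h_k+\mathrm{KL}(\nu\|\pi_0),\qquad\mathrm{KL}(\nu\|\pi_0)\le d\ln\tfrac1s+1+\tfrac N{48}.$$

By convexity and (3), $\langle\nabla f(z^k),z^*-c^k\rangle\le-\frac12+\frac1N\le-\frac14$. Therefore
$$\mathbb E_\nu h_k\le|\langle q^k-p^k,y^*-c_y^k\rangle|+s\|\nabla_xf(z^k)\|+\sqrt{48/N}\,\|q^k\|.$$
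Lemma 2.1 and the Cauchy–Schwarz inequality give $\sum_k\mathbb E_\nu h_k\le\mathcal E+1$. With the assumption on $N$, we obtain $N/12\le\mathcal E+N/24$. This contradicts $\mathcal E<N/24$. ∎

### Proof of Theorem 3.1

We first bound $\mathcal E$ with the vectors $q^k$ given by exact projections. These bounds hold for any adaptively generated centers and points satisfying (3).

**(a)** Each step from $z^k$ to $\tilde z^k$ decreases $f$ by at least $\|p^k\|^2/(2\kappa)$. Thus $\sum_k\|p^k\|^2\le2\kappa$ and $\mathcal E\le7\sqrt{2\kappa}\le N/100$.

**(b)** Between consecutive $y$-calls, $f$ decreases by more than $1/(C^2\kappa)$. This bounds their number. At any other step, $p^k-q^k$ is orthogonal to $c_y^k$, and its norm is at most $2/C$ by Lemma 2.1. Also $\|q^k\|\le2\sqrt\kappa$. Hence
$$\mathcal E\le3N/C+14\sqrt{\kappa N}\le17N/C\le N/100.$$

**(c)** For $i<I$ we have $2^i<N/\sqrt\kappa$, so $\theta_i\le1$. Define
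$$r_i^k=\Delta_i^k-P_{V_i+\mathbb Rc_y^k}\Delta_i^k,$$
with $V_i$ taken before its update at step $k$. Then $p^k-q^k=\sum_{i<I}r_i^k$, and each $r_i^k$ is orthogonal to $c_y^k$.

Fix $i$. The increment $\Delta_i^k$ vanishes unless $k_i$ is an odd multiple of $2^i$. In that case $k_{i+1}=a(k_i)=k_i-2^i$. The distinct intervals $[k_{i+1},k_i]$ of this form are disjoint, and each serves at most $2^i$ steps. Lemma 2.1 therefore gives
$$\sum_k\|r_i^k\|^2\le\sum_k\|\Delta_i^k\|^2\le4\cdot2^i\kappa.\tag{4}$$

Let $u^k=r_i^k/\|r_i^k\|$, with $u^k=0$ if $r_i^k=0$. If step $k$ is selected at level $i$, then $u^k$ belongs to $V_i$ from then on. The vectors $u^k$ at selected steps are thus mutually orthogonal. By Bessel's inequality, the sum of $\langle u^k,y^*\rangle^2$ over these steps is at most $2$. Each coin is tossed after $u^k$ is determined, so
$$\theta_i\,\mathbb E\sum_k\langle u^k,y^*\rangle^2\le2.\tag{5}$$

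By (4), (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_k|\langle r_i^k,y^*\rangle|\le\sqrt{8\cdot2^i\kappa/\theta_i}\le3N/B.$$
Moreover, $\|q^k\|\le(2I+1)\sqrt{2\kappa}\le5I\sqrt\kappa$ and $I\le B/C$. It follows that
$$\mathbb E\,\mathcal E\le3IN/B+35I\sqrt{\kappa N}\le38N/C\le N/100.$$

The expected number of $y$-calls is at most $1+\sqrt\kappa+2N\sum_i\theta_i=\mathcal O(B^2\sqrt\kappa)$.

Level $i$ has at most $N/2^i$ distinct nonzero increments. We measure each of them once on an orthonormal basis of $V_i$. If $V_i$ grows while an increment is in use, that increment has just been evaluated exactly. Since the final $V_i$ has expected dimension at most $2N\theta_i$, these measurements cost $\mathcal O(B^2\kappa)=\mathcal O(N)$ $x$-calls per level in expectation. The additional direction $c_y^k$ costs $\mathcal O(1)$ calls per step and level.

**Implementation.** In all three cases, $\|g^k\|$ is bounded by a known polynomial in $N,\kappa_x,\kappa$. Let $\Sigma$ be the covariance of $\pi_0$. Its eigenvalues are at most $1$. Integration by parts gives
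$$c^k=-\Sigma\,\mathbb E_{\pi_{k-1}}\sum_{j<k}\nabla h_j,$$
so $\|c^k\|\le\sum_{j<k}\|g^j\|$ is polynomially bounded too.

A forward difference with step $t$ in a unit $y$-direction has error at most $\kappa t/2$. Choose $t$ so small that the error in each $q^k$ is at most $1/(100(9+\|c^k\|))$. This adds at most $N/100$ to $\mathcal E$.

It remains to meet (3). The minimizer of $f$ on the affine hull of $\tilde z^{k-1},z^{a(k)},c^k$ lies within $\sqrt2$ of $\tilde z^{k-1}$. A convex function on a segment or a planar disc can be minimized to a fraction $\eta$ of its range from $\mathcal O(\log\frac1\eta)$ values [Protasov, 1996]. We keep the better of the resulting point and $\tilde z^{k-1}$. If its objective error within the hull is $\eta'$, its gradient along the hull has norm at most $\sqrt{2\max\{\kappa_x,\kappa\}\eta'}$. An inverse-polynomial $\eta$ therefore ensures (3). ∎

### Proof of Theorems 4.1 and 4.2

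Rescale the blocks so that $\mu_x=\mu_y=1$, and let $\bar\kappa=\max\{\kappa_x,\kappa\}$.

**Restarts.** The number $\frac12\|\nabla f(0)\|^2$ bounds the initial gap and exceeds it by a factor of at most $\bar\kappa$. Hence $\lceil\log_2(\bar\kappa/\epsilon)\rceil$ halvings suffice. Each uses the smallest $N$ allowed by Theorems 2.2 and 3.1.

With the exact or lazy rule, every halving succeeds. With the randomized rule, a run succeeds with probability at least $1/2$ by Markov's inequality. Abort a run when either call count exceeds ten times the bound on its expectation. The success probability is still at least $1/4$. We repeat each halving logarithmically many times and keep the point of smallest value. This proves the table in Section 4.

**Outer loop.** For $R>1$, apply Theorem 2.2 of Kovalev et al. [2025] to $\frac12w^2+f(z)$. The first block is the scalar $w$, started at zero and assigned smoothness constant $R^2$. The second block is $z$. That theorem gives relative precision $\epsilon$ after $\mathcal O(R\log\frac3\epsilon)$ steps. Each step supplies a center $\underline z$ and requires a point $z$, together with $\nabla f(z)$, such that
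$$\|\nabla A(z)\|\le R^2\|z-\underline z\|,\qquad A(z):=f(z)+\tfrac{R^2}2\|z-\underline z\|^2.\tag{6}$$

The function $A$ is $R^2$-strongly convex and $2\bar\kappa R^2$-smooth. Let $z_A$ be its minimizer. Starting from $\underline z$, minimize $A$ to relative precision $1/(18\bar\kappa^3)$. Then $\|z-z_A\|\le\|\underline z-z_A\|/(3\bar\kappa)$, which implies (6). The condition number of $A$ in $y$ is at most $1+\kappa/R^2$. For $R=1$ we omit the outer loop.

For Theorem 4.1, use the exact rule without an outer loop if $d\le\kappa/R$. Otherwise use the lazy rule inside the loop. This costs $\tilde{\mathcal O}(Rd+\kappa/R)=\tilde{\mathcal O}(Rd)$ $x$-calls and $\tilde{\mathcal O}(R+\kappa/R)=\tilde{\mathcal O}(\kappa/R)$ $y$-calls.

For Theorem 4.2, use the randomized rule with $R=\max\{1,\sqrt{\kappa/d}\}$ and take a union bound over the subproblems. The costs are $\tilde{\mathcal O}(Rd+\kappa/R)$ and $\tilde{\mathcal O}(R+\sqrt\kappa)$, as claimed. ∎

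### Proof of Theorem 5.1

Set
$$\beta^2=\frac{16\ln d}d,\quad M=72r,\quad m=4M^2Q,\quad b=\Big\lfloor\frac1{\beta^2m}\Big\rfloor,\quad J=mb,\quad n=rJ,$$
$$\omega=\frac1{4m},\quad\tau=\frac1{4n},\quad L=\frac{18rM^2}\omega,\quad\mu_x=\frac1{(2Mr)^2},\quad\mu_y=\frac1r.$$
Rescaling the blocks converts these strong convexity constants into any prescribed ones. If $c$ is small enough, then
$$rm\le\beta^{-2},\qquad2Mr\beta\le1,\qquad1+rL\le\kappa.\tag{7}$$
In particular, $\beta^{-2}/2\le J\le\beta^{-2}\le d/16$ and $n\le d^2/256$.

We may assume that, whatever answers it receives, the algorithm makes exactly $n$ calls, of which at most $Q$ are $y$-calls. Let $z^j=(x^j,y^j)$ be the query points, with $z^n$ the output. Divide the calls into $r$ consecutive *phases* of length $J$. Divide each phase into $m$ consecutive *groups* of length $b$.

**Step 1: smooth functions from tagged cuts.** A *cut* is an affine function
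$$h(x,y)=h(0)+\langle\lambda_h,x\rangle+\langle p_h,y\rangle$$
together with a *tag* $\alpha_h\in\mathbb R_+^{rm}$, whose coordinates are indexed by the groups. Linear combinations act on functions and tags alike. In phase $t$, define
$$(h,h')_t=\frac\tau J\langle\lambda_h,\lambda_{h'}\rangle+\frac1L\langle p_h,p_{h'}\rangle+\omega\Big(1-\frac t{2r}\Big)\langle\alpha_h,\alpha_{h'}\rangle,\qquad|h|_t^2=(h,h)_t.$$
We omit the subscript for the current phase. A finite family $\mathcal P$ of cuts defines the convex function
$$F(z)=\max_{h\in\operatorname{conv}\mathcal P}\Big\{h(z)-\tfrac12|h|^2\Big\}.$$

By first-order optimality, $\ell\in\operatorname{conv}\mathcal P$ attains this maximum if and only if
$$h(z)-(\ell,h)\le\ell(z)-(\ell,\ell)\qquad\text{for all }h\in\mathcal P.\tag{8}$$
Inequality (8) extends to $\operatorname{conv}\mathcal P$ by linearity, and it can be rewritten as
$$h(z)-\tfrac12|h|^2+\tfrac12|h-\ell|^2\le\ell(z)-\tfrac12|\ell|^2.\tag{9}$$
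From (9) and Young's inequality, for every $z'$,
$$0\le F(z')-F(z)-\langle(\lambda_\ell,p_\ell),z'-z\rangle\le\frac J{2\tau}\|x'-x\|^2+\frac L2\|y'-y\|^2.$$
Thus $F$ is differentiable and $\nabla F(z)=(\lambda_\ell,p_\ell)$. Each call is answered according to the current function
$$f(x,y)=F(x,y)+\tfrac{\mu_x}2\|x\|^2+\tfrac{\mu_y}2\|y\|^2.$$
By (7), its block condition numbers are at most $1+4nJ(2Mr)^2\le d^4$ and $1+rL\le\kappa$.

**Step 2: the adversary.** Initially $\mathcal P$ is empty. At the start of phase $t$, the adversary does the following.

1. It chooses a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to all previous $y^j$. This is possible because $d_y\ge n+r$.

2. It forms the set $\mathcal A_t$ consisting of $0$ and the tags of the cuts $\ell_j$, defined below, that answered previous $y$-calls. For each $\alpha\in\mathcal A_t$, it declares *protected* the groups carrying the $16r^2$ largest positive entries of $\alpha$, or all positive entries if there are fewer.

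3. It replaces each $h\in\mathcal P$ by the cut with the same tag and the affine function
$$h^+(x,y)=h(x,y)-3M\operatorname{dist}(\alpha_h,\mathcal A_t)\langle e_t,y\rangle-\tfrac12\big(|h|_{t-1}^2-|h^+|_t^2\big).$$
The distance is Euclidean. The definition is not circular, since $|h^+|_t$ does not involve the constant term. Cuts keep their names after replacement.

4. It adds the cut $\phi_t(x,y)=-4\langle e_t,y\rangle-t/r$, with tag $0$.

Now let call $j$ belong to the $i$-th group of phase $t$. Each call is assigned a unit vector $\xi_j\in\mathbb R^d$. Let $H_j$ be the span of the sums $\sum_{j'\in G}\xi_{j'}$ over all groups $G$ completed before call $j$. Put $\bar x^j=x^j-P_{H_j}x^j$ and $u_j=\bar x^j/\|\bar x^j\|$, with $u_j=0$ if $\bar x^j=0$.

The adversary draws $\xi_j$ uniformly from the unit vectors orthogonal to

- the subspace $H_j$,
- the points $x^{j'}$ of the current phase with $j'\le j$,
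- the earlier vectors $\xi_{j'}$ of the current phase, and
- all vectors $\xi_{j'}$ of protected groups.

There are at most $rm+2J+16r^2Qb\le4\beta^{-2}\le d/2$ constraints. The adversary then adds two cuts:
$$w_j(x,y)=\langle u_j,x\rangle-5-2\tau j,$$
$$g_j(x,y)=\sqrt J\langle\xi_j,x\rangle+M\langle e_t,y\rangle-7-4\omega i-2\tau j.$$
The tag of $w_j$ is $0$. The tag of $g_j$ is the coordinate vector of the current group. Finally, the adversary picks a cut $\ell_j$ attaining $F(z^j)$, adds it to $\mathcal P$, and answers the call.

We record three properties of this construction. First, the distance to $\mathcal A_t$ is $1$-Lipschitz and vanishes at $0$. Since $(3M)^2/L=\omega/(2r)$ and the old slopes $p_h$ are orthogonal to $e_t$,
$$|h^+-\ell^+|_t\le|h-\ell|_{t-1},\qquad|h^+|_t\le|h|_{t-1}.\tag{10}$$
Cuts with tag $0$ are not changed by replacement.

Second, every cut satisfies
$$\|\lambda_h\|^2\le J,\qquad|h|^2\le2\omega,\qquad h(0)\le0.\tag{11}$$
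Third, every cut has a representation
$$\lambda_h=u+\sqrt J\sum_G\alpha_{h,G}\,\zeta_G,\qquad\|u\|\le1,\quad\zeta_G\in\operatorname{conv}\{\xi_j:j\in G\},\tag{12}$$
where the sum runs over the support of the tag. Both (11) and (12) hold for $\phi_t,w_j,g_j$, and both survive convex combinations and replacements.

**Step 3: a good outcome of the random choices.** For a cut $h$ present before phase $t$, fix a representation (12). Let $\lambda_h'$ be obtained from it by deleting the groups protected in phase $t$. Put
$$v_t=-\frac1{\sqrt J}\sum_{j\text{ in phase }t}\xi_j.$$
We claim that, with positive probability, for all $j'<j$ and all such $t,h$,
$$\langle\xi_j,\bar x^{j'}\rangle\le\beta\|\bar x^{j'}\|,\qquad\langle\xi_j,\xi_{j'}\rangle\le\beta,\qquad\langle v_t,\lambda_h'\rangle\le\beta\|\lambda_h'\|.\tag{13}$$

A uniform unit vector $\xi$ in a subspace of dimension at least $d/2$ satisfies $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/d}$ for every $a$. By successive conditioning, $v_t$ satisfies the same bound given the history before phase $t$. Each inequality in (13) therefore fails with probability at most $e^{-\beta^2d/4}=d^{-4}$.

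There are at most $n^2+r(3n+r)\le5n^2<d^4$ inequalities. This proves the claim, and we fix an outcome satisfying (13).

**Step 4: the answers remain correct.** When call $j$ of phase $t$ is answered,
$$F(z^j)\ge-\frac{t+1/2}r-\omega.\tag{14}$$
Indeed, if $\langle e_t,y^j\rangle\le1/(8r)$, then $\phi_t(z^j)\ge-(t+\frac12)/r$. Otherwise $g_j(z^j)\ge M/(8r)-9=0$. In both cases (14) follows from (11).

We show by induction over the operations that $\ell_j$ continues to satisfy (8) at $z^j$ and that the answer to call $j$ does not change.

*Replacements.* At an earlier query point, $\langle e_t,y^j\rangle=0$. Hence $h(z^j)-\frac12|h|^2$ is unchanged for every $h$. By (10), inequality (9) is preserved. The value $F(z^j)$ and the vector $\lambda_{\ell_j}$ are unchanged. If call $j$ was a $y$-call, then $\alpha_{\ell_j}\in\mathcal A_t$, so $p_{\ell_j}$ is unchanged as well.

*Additions.* Adding an element of $\operatorname{conv}\mathcal P$ changes nothing. By (11), any other new cut $h'$ satisfies (8) at $z^j$ if some existing cut $h$ meets one of these conditions:

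- (A) $h'(z^j)\le h(z^j)-4\omega$;
- (B) $p_{h'}=p_h$, $\alpha_{h'}=\alpha_h$, and $h'(z^j)\le h(z^j)-2\tau$.

There are four cases, in which $k>j$.

- For $h'=w_k$, we have $\langle u_k,x^j\rangle\le\|\bar x^j\|=\langle u_j,x^j\rangle$, because $u_k\perp H_j$. So (B) holds with $h=w_j$.
- For $h'=g_k$ in the same phase as $j$, we have $\langle\xi_k,x^j\rangle=\langle\xi_j,x^j\rangle=0$. With $h=g_j$, condition (B) holds if the groups coincide, and (A) holds otherwise.
- For $h'=g_k$ in a later phase $t$, we have $\langle e_t,y^j\rangle=0$ and $\xi_k\perp H_j$. By (13) and $\beta\sqrt J\le1$, we get $g_k(z^j)\le\|\bar x^j\|-7\le w_j(z^j)-1$. So (A) holds with $h=w_j$.
- For $h'=\phi_t$ in a later phase, we have $\phi_t(z^j)=-t/r$ and $\ell_j(z^j)\ge F(z^j)$. By (14) and $1/(2r)\ge5\omega$, condition (A) holds with $h=\ell_j$.

The final function $f$ therefore reproduces the entire run of the algorithm.

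**Step 5: a point where all cuts are low.** Define
$$\bar z_t=\Big(2M\sum_{s\le t}v_s,\ \sum_{s\le t}e_s\Big).$$
We prove by induction that every cut present at the end of phase $t$ satisfies
$$h(\bar z_t)\le-4+\frac tr-M\Big(1-\frac tr\Big)\|\alpha_h\|_1.\tag{15}$$
Tags are nonnegative, so (15) is preserved by convex combinations. It suffices to check the new cuts $\phi_t,g_j,w_j$ and the replaced cuts.

Clearly $\phi_t(\bar z_t)\le-4$. For $j$ in phase $t$, the vectors $v_s$ with $s<t$ lie in $H_j$, and $\sqrt J\langle\xi_j,v_t\rangle=-1$. Thus $g_j(\bar z_t)\le-M-7$.

The vector $u_j$ is orthogonal to $H_j$. It is also orthogonal to every $\xi_k$ of phase $t$ with $k\ge j$. Only the earlier members of the group of $j$ contribute to $w_j(\bar z_t)$, and they are orthonormal. Hence
$$w_j(\bar z_t)\le2M\sqrt{b/J}-5\le-4.$$

Now let $h$ be a cut that is replaced at the start of phase $t$. Write $\alpha=\alpha_h$. Let $\alpha^0$ be a nearest point of $\mathcal A_t$, and put $D=\|\alpha-\alpha^0\|$. Let $S$ be the set of groups protected on account of $\alpha^0$, and let $\theta$ be the largest entry of $\alpha^0$ outside $S$. Then
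$$16r^2\theta\le\sum_{G\in S}\alpha^0_G\le\|\alpha\|_1+4rD.$$
Outside $S$ we have $\alpha_G\le\min\{\alpha_G,\theta\}+|\alpha_G-\alpha_G^0|$. The restriction $\alpha'$ of $\alpha$ to the unprotected groups therefore satisfies
$$\|\alpha'\|\le\sqrt{\theta\|\alpha\|_1}+D\le\frac{\|\alpha\|_1}{4r}+\frac32D.\tag{16}$$

By the middle inequality of (13),
$$\Big\|\sum_G\alpha'_G\zeta_G\Big\|^2\le\|\alpha'\|^2+\beta\|\alpha\|_1^2.$$
The vector $v_t$ is orthogonal to the protected groups. Using (12), (13), (16), $\beta\sqrt J\le1$ and $\sqrt\beta\le1/(12r)$, we obtain
$$\langle\lambda_h,v_t\rangle=\langle\lambda'_h,v_t\rangle\le\beta+\|\alpha'\|+\sqrt\beta\,\|\alpha\|_1\le\beta+\frac{\|\alpha\|_1}{2r}+\frac32D.$$
By the definition of $h^+$, together with (10) and (7),
$$h^+(\bar z_t)\le h(\bar z_{t-1})+2M\langle\lambda_h,v_t\rangle-3MD\le h(\bar z_{t-1})+\frac1r+\frac Mr\|\alpha\|_1.$$
This proves (15).

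**Step 6: conclusion.** By (15), the final function satisfies $F(\bar z_r)\le-3$. Each quadratic term of $f$ is at most $1/2$ at $\bar z_r$, so $f^*\le-2$. By (11), $f(0)\le0$. By (14), $f(z^n)>-8/5$. Hence
$$f(z^n)-f^*>-\tfrac85-f^*\ge-\tfrac15f^*\ge\tfrac15\big(f(0)-f^*\big).\qquad∎$$

### Proof of Corollary 5.2

We may assume that $Q$ is an integer and $Q\le d$. The algorithm makes at most $(R+1)d$ calls, which is fewer than $rd/(32\ln d)$ for $r=\lceil32(R+2)\ln d\rceil$. Theorem 5.1 then forces $r^6Q>c\min\{\kappa,d/\ln d\}$, which gives the stated bound. ∎
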